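\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Osp}{O_{\mathrm{sp}}}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

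\begin{document}

\title{\Large\textbf{Chernoff exponents of independent magic sources:\\ a sharp one-third law}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the generalized quantum Chernoff bound of Fang and Hayashi, the optimal error exponent for testing many copies of a state against all mixtures of stabilizer states is a regularized Chernoff divergence. We ask how the exponents of independent sources combine. For sources made of arbitrarily many qubits, or qudits of any fixed prime dimension, we determine the closure of the set of all possible individual and joint exponents. In particular, the joint exponent is at least one third of the sum of the individual ones, and one third is optimal for three or more sources. We solve the same problem for the Stein exponent, where the optimal fraction is one half. Thus the regularized relative entropy of magic is not additive. The regularized stabilizer fidelity of pure states is not multiplicative either: with high probability, a Haar random state on many qubits and its complex conjugate form a counterexample. The main tool is an inverse theorem. For vectors whose nontrivial Pauli expectations are all of roughly square-root size, it turns a power saving over the square-root bound for the stabilizer overlap of two copies into a power saving for any number of copies.
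\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A device that claims to produce a magic state $\rho$ can be certified by a hypothesis test. Either its $n$ outputs are in the state $\rho^{\ox n}$, or their state lies in the convex hull $\STAB$ of the pure stabilizer states. The second hypothesis is composite, and it allows entanglement between the outputs.

\paragraph{Chernoff exponent of one source.}
For two simple hypotheses the optimal symmetric error exponent is~\cite{ACM07,NS09}
\begin{align}
C(\rho\|\sigma):=\max_{0\le\alpha\le1}-\log Q_\alpha(\rho\|\sigma),\qquad Q_\alpha(\rho\|\sigma):=\tr[\rho^\alpha\sigma^{1-\alpha}].
\end{align}
Fang and Hayashi~\cite{FH25} extended this to convex sets that are stable under tensor products. For the test above, their theorem and the generalized quantum Stein's lemma~\cite{BP10,HY25,Lam25} identify the symmetric and the asymmetric exponent as
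\begin{align}
C^\infty(\rho):=\lim_{n\to\infty}\frac1n\inf_{\sigma\in\STAB}C(\rho^{\ox n}\|\sigma),\qquad
D^\infty(\rho):=\lim_{n\to\infty}\frac1n\inf_{\sigma\in\STAB}D(\rho^{\ox n}\|\sigma).
\end{align}
Here $D$ is the Umegaki relative entropy, so $D^\infty$ is the regularized relative entropy of magic~\cite{VMGE14}. For a pure state, \cite[Theorem 7.1]{FH25} gives
\begin{align}\label{eq:pure}
C^\infty(\psi)=-\lim_{n\to\infty}\frac1n\log O(\psi^{\ox n}),\qquad O(\psi):=\max_{\sigma\in\STAB}\bra\psi\sigma\ket\psi .
\end{align}
The maximum overlap $O$, also called the stabilizer fidelity, is not multiplicative~\cite{BBC19}. This is one of the reasons given in~\cite{FH25} for regularizing.

\paragraph{Chernoff exponent of multiple independent sources.}
Regularization makes the exponent additive on copies of one source. Suppose now that a device has $r$ independent components, with outputs $\rho_1,\dots,\rho_r$, and that the exponent of each component is known.
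\begin{center}
\emph{Which values can $C^\infty(\rho_1\ox\cdots\ox\rho_r)$ take, given $C^\infty(\rho_1),\dots,C^\infty(\rho_r)$?}
\end{center}
The sum is an upper bound, and two effects could push the joint exponent below it. The first is present even for classical simple hypotheses: the components may have different optimal values of $\alpha$. By itself this costs at most a factor of two. The second is that a stabilizer state might imitate two different sources together more cheaply than it imitates them separately, even in the limit of many copies. We show that the second effect occurs, and find exactly what the two can cost together.

\paragraph{Known results on additivity.}
For free sets whose polar sets are also stable under tensor products, the regularized relative entropy is additive on different states; see Beigi, Rubboli and Tomamichel~\cite{BRT25}, building on~\cite{FFF24}. The set $\STAB$ does not have this property. For states with equal marginals, superadditivity of regularized relative entropies of resource is proved in~\cite{MSR26}.

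For magic, Bravyi et al.~\cite{BBC19} characterized the states on which $O$ is multiplicative, and obtained violations by pairing a state with its complex conjugate, a device familiar from channel additivity problems~\cite{HW08}. Violations are also known for the stabilizer extent~\cite{HMVG21} and the relative entropy of magic~\cite{RTT24,DNKB26}. These violations concern unregularized quantities. To obtain one after regularization, it must be shown that no number of copies of $\rho$ offers a stabilizer state the advantage that $\bar\rho$ does. A union bound over stabilizer states cannot do this, since $\rho$ has a fixed number of parameters while the number of copies is unbounded. We are not aware of an earlier counterexample for the regularized relative entropy of magic or the regularized stabilizer fidelity.

\paragraph{Summary of main results.}
All systems consist of qudits of one prime dimension $p$, and the number of qudits in a source is unrestricted. Write $c(Y)=\sum_{i\in Y}c_i$.
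\begin{itemize}
\item (\emph{Chernoff exponents:}) Sources with exponents $c_1,\dots,c_r$ have a joint exponent $c$ with
\begin{align}\label{eq:region}
\max\Big\{\max_i c_i,\ \min_{Y\subseteq[r]}\max\big\{\tfrac12c(Y),\,c(Y^c)\big\}\Big\}\ \le\ c\ \le\ \sum_i c_i ,
\end{align}
and every nonnegative tuple satisfying~\eqref{eq:region} is a limit of tuples that occur (Theorem~\ref{thm:main}). The left side is at least $\frac13\sum_ic_i$, with equality for three equal exponents.
\item (\emph{Stein exponents:}) The same holds for $D^\infty$, with left side $\max\{\max_ic_i,\frac12\sum_ic_i\}$.
\item (\emph{Maximum overlap:}) There is an absolute constant $\kappa'>0$ such that a Haar random pure state of large dimension $d=p^k$ satisfies $C^\infty(\psi)\ge(\frac12+\kappa')\log d$ with high probability, while $C^\infty(\psi\ox\bar\psi)\le\log d$. The quartic phase state of one qudit, for large $p\equiv3\pmod4$, is an explicit example (Theorem~\ref{thm:pure}).
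\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects notation and the results that we quote. Section~\ref{sec:overlap} proves a product inequality and the inverse theorem. Section~\ref{sec:examples} evaluates the exponents of three families of states, from which Section~\ref{sec:main} assembles the main theorem. Section~\ref{sec:pure} treats pure states, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A bar denotes complex conjugation in the computational basis, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. We put $\kket X=\sum_{a,b}X_{ab}\ket a\ket b$, and use the same letter for a unit vector and its projection. The zeroth power of a state is its support projection. For $X\ge0$ let
\begin{align}
h(X):=\max_{\sigma\in\STAB}\tr[\sigma X].
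\end{align}
The law $\mu_t$ of a random subset of a finite set includes each element independently with probability $t$.

\subsection{Stabilizer states}

We recall standard facts; see~\cite{Got97,HDD05}. Consider $k$ qudits, of total dimension $d=p^k$. The Pauli operators $W_x$, $x\in\FF_p^{2k}$, form an orthogonal basis of unitaries with $W_0=I$. Two of them commute exactly when their labels are orthogonal for the symplectic form. If $N$ is an isotropic subspace, the operators $W_x$, $x\in N$, have $|N|$ joint eigenprojections, which we call the \emph{code projections of $N$}. Each has the form
\begin{align}\label{eq:code}
\Pi=\frac1{|N|}\sum_{x\in N}\chi(x)W_x,\qquad|\chi(x)|=1,\qquad \tr\Pi=\frac d{|N|}.
\end{align}
The pure stabilizer states are the code projections with $|N|=d$. There are $p^{O(k^2)}$ of them, and every code projection $\Pi$ is a sum of $\tr\Pi$ of them.

Let $U$ be any subspace and let $N=U\cap U^\perp$ be its radical. After a Clifford change of basis, $U$ is generated by all $X$ and $Z$ operators on a subsystem of dimension $\sqrt{|U|/|N|}$, together with $Z$ operators on further qudits that generate $N$. An operator $v\ge0$ commuting with all $W_x$, $x\in U$, is therefore block diagonal with respect to the code projections of $N$, and acts as the identity on that subsystem. Hence
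\begin{align}\label{eq:commutant}
v\le\sqrt{|N|/|U|}\ \sum_{\Pi}\tr[v\Pi]\,\Pi ,
\end{align}
where $\Pi$ runs over the code projections of $N$.

Now let $S$ be a pure stabilizer state of several parties, with isotropic subspace $\cL$. For a set $A$ of parties, $\cL(A)$ denotes the subspace of vectors of $\cL$ supported in $A$. The marginal $S_A$ is a normalized code projection of $\cL(A)$. For disjoint sets $A,B$ put
\begin{align}
V_B(A):=\{x_B: x\in\cL(A\cup B)\},
\end{align}
where $x_B$ is the restriction of $x$ to $B$. This subspace increases with $A$, and
\begin{align}\label{eq:V}
|V_B(A)|=\frac{|\cL(A\cup B)|}{|\cL(A)|},\qquad V_B(A)\perp V_B(A')\quad\text{if }A\cap A'=\emptyset .
\end{align}
The second statement holds because $\cL$ is isotropic and the supports of the two vectors in question meet only in $B$.

The sets $\STAB$ are closed under tensor products, partial traces, permutations of qudits and complex conjugation. They contain the maximally mixed state and the maximally entangled state $\kket I/\sqrt d$. Consequently $C^\infty$ and $D^\infty$ are finite, subadditive, invariant under conjugation and nonincreasing under partial traces. Also $C^\infty\le D^\infty$, since $C\le D$.

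\subsection{Useful lemmas}

The first lemma specializes \cite[Theorem 5.1]{FH25} and the generalized quantum Stein's lemma \cite{HY25,Lam25} to $\STAB$.

\begin{lemma}\label{lem:tests}
The number $C^\infty(\rho)$ is the largest $c$ for which there are tests $0\le T_n\le I$ such that both $1-\tr[\rho^{\ox n}T_n]$ and $h(T_n)$ are at most $2^{-nc+o(n)}$. There are also tests with $\tr[\rho^{\ox n}T_n]\to1$ and $h(T_n)\le2^{-nD^\infty(\rho)+o(n)}$.
\end{lemma}

\begin{lemma}[Friedgut--Kalai--Naor~\cite{FKN02}]\label{lem:FKN}
There is an absolute constant $K_0$ with the following property. Suppose that the squared Fourier coefficients of degree at least two of $\theta:\{0,1\}^m\to\{0,1\}$ sum to at most $\eps$. Then $\theta$ differs from one of the functions $0$, $1$, $z_j$, $1-z_j$ on at most a fraction $K_0\eps$ of the inputs $z$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 5.17]{Mec19}}, applied to real and imaginary parts]\label{lem:conc}
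Let $G$ be a complex function of independent Haar random $d\times d$ unitaries that is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt distances. Then $\Pr\{|G-\EE G|\ge t\}\le4\exp(-(d-2)t^2/48\Lambda^2)$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 7]{Win16}}]\label{lem:cont}
If two states in dimension $d$ have trace distance at most $\eps\le1$, their values of $\inf_{\sigma\in\STAB}D(\,\cdot\,\|\sigma)$ differ by at most $\eps\log d+2$.
\end{lemma}

\section{Overlap between stabilizer states and product vectors}\label{sec:overlap}

\subsection{A product inequality}

The ratio $\bra\phi\Pi\ket\phi/\sqrt{\tr\Pi}$ and its good behaviour under tensor products come from the theory of stabilizer alignment in~\cite[Section 6]{BBC19}. We need a version that records which projections occur.

\begin{lemma}[Product inequality]\label{lem:chain}
Let $S$ be a pure stabilizer state on registers $B_1,\dots,B_m$, and let $N_j$ be the radical of $V_{B_j}(B_{j+1}\cup\dots\cup B_m)$. For any vectors $\phi_j$ on $B_j$,
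\begin{align}
|\langle S|\phi_1\ox\cdots\ox\phi_m\rangle|^2\le\prod_{j=1}^m\max_{\Pi}\frac{\bra{\phi_j}\Pi\ket{\phi_j}}{\sqrt{\tr\Pi}},
\end{align}
where the $j$th maximum is over the code projections of $N_j$.
\end{lemma}

\begin{proof}
Let $U_j=V_{B_j}(B_{j+1}\cup\dots\cup B_m)$ and $\ket{u_j}=(\bra{\phi_1}\ox\cdots\ox\bra{\phi_j}\ox I)\ket S$. For $x\in\cL(B_j\cup\dots\cup B_m)$, the operator $W_x$ multiplies $u_{j-1}$ by a phase. So the marginal $v_j$ of $\ket{u_{j-1}}\bra{u_{j-1}}$ on $B_j$ commutes with $W_y$ for all $y\in U_j$. By~\eqref{eq:commutant},
\begin{align}
\|u_j\|^2=\bra{\phi_j}v_j\ket{\phi_j}\le\sqrt{|N_j|/|U_j|}\ \max_\Pi\bra{\phi_j}\Pi\ket{\phi_j}\ \|u_{j-1}\|^2 .
\end{align}
Multiply these inequalities. By~\eqref{eq:V}, $\prod_j|U_j|=|\cL|=\prod_jd_j$, where $d_j$ is the dimension of $B_j$. The claim follows because the code projections of $N_j$ have trace $d_j/|N_j|$.
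\end{proof}

\begin{corollary}\label{cor:sqrt}
For tests $0\le T_j\le I$ on different registers, $h(T_1\ox\cdots\ox T_m)\le\prod_j\sqrt{h(T_j)}$.
\end{corollary}

\begin{proof}
For a pure stabilizer state $S$, the number $\bra S\bigotimes_jT_j\ket S$ is the inner product of $S\ox\bar S$ with $\bigotimes_j\kket{T_j}$. Apply Lemma~\ref{lem:chain} to $S\ox\bar S$ with doubled registers. The code projections that occur have the form $\Pi\ox\bar\Pi'$, where $\Pi$ and $\Pi'$ are code projections of the same subspace. Finally,
$\bbra{T_j}\Pi\ox\bar\Pi'\kket{T_j}\le\tr[\Pi T_j^2]\le h(T_j)\tr\Pi$, and $\tr\Pi=\sqrt{\tr[\Pi\ox\bar\Pi']}$.
\end{proof}

\subsection{An inverse theorem}

For a typical unit vector $\phi$ of dimension $d$, Lemma~\ref{lem:chain} bounds the squared overlap by about $d^{-1/2}$ per copy. A maximally entangled state attains this value on $\phi\ox\bar\phi$. We now show that, for vectors with small Pauli expectations, many parties can come near this bound only if two parties already do. The following definition lets us apply the result to vectorized operators as well.

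\begin{definition}[Split stabilizer states]
Fix a decomposition $\cH=\cH'\ox\cH''$ of a system into two groups of qudits, the second of which may be empty. A pure stabilizer state on $\cH^{\ox n}$ is \emph{split} if it is a product of stabilizer states on $\cH'^{\ox n}$ and $\cH''^{\ox n}$. Let $\Osp$ denote the maximum squared overlap with split states. If the second group is empty, then $\Osp=O$.
\end{definition}

\begin{theorem}[From two parties to many]\label{thm:inverse}
There is an absolute constant $\kappa>0$, independent of $p$, such that the following holds. Let $d=\dim\cH$, $K\ge1$ and $0<\eta\le\frac12$. Suppose that the unit vectors $\phi_1,\dots,\phi_n\in\cH$ satisfy
\begin{itemize}
\item[(A1)] $|\bra{\phi_i}W_x\ket{\phi_i}|\le Kd^{-1/2}$ for all $i$ and all $x\ne0$;
\item[(A2)] $\Osp(\phi_i\ox\phi_j)\le d^{-1-2\eta}$ for all $i,j$, including $i=j$.
\end{itemize}
Then
\begin{align}
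\Osp(\phi_1\ox\cdots\ox\phi_n)\le\big(2K\,d^{-1/2-\kappa\eta}\big)^n .
\end{align}
\end{theorem}

\subsection{Proof of the inverse theorem}

Fix a split state $S$ with subspace $\cL$, and write $\phi_A=\bigotimes_{i\in A}\phi_i$. We may assume that $F:=|\langle S|\phi_{[n]}\rangle|^2$ is positive. Define $\gamma$ by
\begin{align}
F=(2K\,d^{-1/2-\gamma})^n .
\end{align}
We must show that $\gamma\ge\kappa\eta$. Measure subspaces by $\ell(U):=\log_d|U|$, and put $\nu(A):=\ell(\cL(A))$. The whole label space of a set $B$ of parties has $\ell=2|B|$, and its isotropic subspaces have $\ell\le|B|$.

Steps 1--3 give three bounds on $F$. Steps 4 and 5 show that if the second and third bounds are both weak, then many parties are tied to at most one partner. Step 6 then applies the first bound.

\paragraph{Step 1) Blocks of one or two parties.}
Let $\Pi$ be a code projection of an isotropic subspace $N$ on a set $B$ of parties, and let $N(J)$ be the part of $N$ supported in $J$. Group the terms of~\eqref{eq:code} by their support and use (A1). This gives
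\begin{align}\label{eq:abs}
\bra{\phi_B}\Pi\ket{\phi_B}\le\frac{(2K)^{|B|}}{|N|}\max_{J\subseteq B}\frac{|N(J)|}{d^{|J|/2}} .
\end{align}
Since $|N(J)|$ is at most both $|N|$ and $d^{|J|}$, it is at most their geometric mean. So
\begin{align}\label{eq:base}
\bra{\phi_B}\Pi\ket{\phi_B}/\sqrt{\tr\Pi}\le(2Kd^{-1/2})^{|B|}.
\end{align}

Take an ordered partition of $[n]$ into blocks of size one or two, and let $N_B$ be the radical that Lemma~\ref{lem:chain} assigns to the block $B$. As $S$ is split, $N_B$ is a direct sum over the two groups of qudits. Each of its code projections is therefore a sum of $\tr\Pi$ split states. Also $\Osp(\phi_i)^2\le\Osp(\phi_i\ox\phi_i)$. Thus (A2) gives
\begin{align}\label{eq:block}
\bra{\phi_B}\Pi\ket{\phi_B}/\sqrt{\tr\Pi}\le d^{(|B|-\ell(N_B))/2}\,d^{-(1/2+\eta)|B|}.
\end{align}
In Lemma~\ref{lem:chain}, use~\eqref{eq:block} for any chosen collection $\cB'$ of blocks and~\eqref{eq:base} for the others. We obtain
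\begin{align}\label{eq:B1}
\gamma n\ge\sum_{B\in\cB'}\Big(\eta|B|-\frac{|B|-\ell(N_B)}2\Big).
\end{align}
In particular $\gamma\ge0$.

\paragraph{Step 2) A cut into two parts.}
For $L\subseteq[n]$ define
\begin{align}
\Delta(L):=\min_{J\subseteq L}\big(\nu(L)-2\nu(J)+|J|\big),
\end{align}
and fix a minimizer $J(L)$. Let $R=L^c$, and let $\Pi_L,\Pi_R$ be the support projections of $S_L,S_R$. All nonzero squared Schmidt coefficients of $S$ across this cut equal $d^{\nu(L)-|L|}=d^{\nu(R)-|R|}$. Hence
\begin{align}
F\le d^{(\nu(L)+\nu(R)-n)/2}\,\bra{\phi_L}\Pi_L\ket{\phi_L}\,\bra{\phi_R}\Pi_R\ket{\phi_R}.
\end{align}
By~\eqref{eq:abs}, $\bra{\phi_L}\Pi_L\ket{\phi_L}\le(2K)^{|L|}d^{-(\nu(L)+\Delta(L))/2}$, and likewise for $R$. So $\gamma n\ge\frac12(\Delta(L)+\Delta(R))$. Averaging gives
\begin{align}\label{eq:B2}
\EE_{L\sim\mu_{1/2}}\Delta(L)\le\gamma n .
\end{align}

\paragraph{Step 3) A cut into four parts.}
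Partition $[n]$ into $L,M_1,M_2,R$, and put $M=M_1\cup M_2$. The operator $G=\bra{\phi_M}S_{L\cup M}\ket{\phi_M}$ acts on $L$, and $F\le\bra{\phi_L}G\ket{\phi_L}\le\|G\|_2$. With $e(x_A):=\bra{\phi_A}W_{x_A}\ket{\phi_A}$, we have
\begin{align}
G=d^{-|L|-|M|}\sum_{x\in\cL(L\cup M)}\chi(x)\,e(x_{M_1})\,e(x_{M_2})\,W_{x_L}.
\end{align}
On $\cL(L\cup M)$, the restriction maps to $L$, $M_1$ and $M_2$ have kernels $\cL(M)$, $\cL(L\cup M_2)$ and $\cL(L\cup M_1)$. For a single party, $\sum_y|e(y)|^2=d$, so (A1) gives $\sum_y|e(y)|^4\le1+K^2\le2K^2$. Orthogonality of the Pauli operators and two applications of the Cauchy--Schwarz inequality now yield
\begin{align}
F^2&\le d^{-|L|-2|M|+\nu(M)}\sum_{x\in\cL(L\cup M)}|e(x_{M_1})|^2|e(x_{M_2})|^2\\
&\le d^{-|L|-2|M|+\nu(M)+\frac12\nu(L\cup M_1)+\frac12\nu(L\cup M_2)}\,(2K^2)^{|M|/2}.
\end{align}
Since $(2K^2)^{|M|/2}\le(2K)^{2n}$, it follows that
\begin{align}
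(1+2\gamma)n\ge|L|+2|M|-\nu(M)-\tfrac12\nu(L\cup M_1)-\tfrac12\nu(L\cup M_2).
\end{align}
Assign the parties to the four parts independently and uniformly. Each of the three sets inside $\nu$ then has law $\mu_{1/2}$, and $\EE(|L|+2|M|)=5n/4$. Therefore
\begin{align}\label{eq:B3}
2\,\EE_{A\sim\mu_{1/2}}\nu(A)\ge(\tfrac14-2\gamma)n .
\end{align}

\paragraph{Step 4) Constants and dictators.}
For $A\subseteq[n]\setminus\{i\}$ put
\begin{align}
f_i(A):=\tfrac12\ell(V_{\{i\}}(A))=\tfrac12\big(\nu(A\cup\{i\})-\nu(A)\big).
\end{align}
This function is nonnegative and nondecreasing. By~\eqref{eq:V}, $f_i(A)+f_i(A')\le1$ for disjoint $A,A'$. In particular $\EE_{\mu_t}f_i\le\frac12$ for $t\le\frac12$.

Draw $L\sim\mu_{1/2}$ and, independently, independent uniform times $t_1,\dots,t_n\in[0,\frac12]$. Let
\begin{align}
A_i=\{j\in L:t_j<t_i\},\qquad A_i'=\{j\in L:t_j>t_i\},\qquad g_i=f_i(A_i)+f_i(A_i')\in[0,1].
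\end{align}
The pair $(A_i,A_i')$ is independent of the event $i\in L$. Telescoping in both time directions gives $\sum_{i\in L}g_i=\nu(L)$. With monotonicity it also gives $\sum_{i\in J}g_i\ge\nu(J)$ for every $J\subseteq L$.

Define $\theta_i(A)=1$ if $i\in J(A\cup\{i\})$, and $\theta_i(A)=0$ otherwise. Then
\begin{align}
\sum_{i\in L}|g_i-\theta_i(A_i\cup A_i')|=|J(L)|+\nu(L)-2\sum_{i\in J(L)}g_i\le\Delta(L).
\end{align}
Put $\eps_i=\EE|g_i-\theta_i(A_i\cup A_i')|$. From~\eqref{eq:B2} and~\eqref{eq:B3},
\begin{align}\label{eq:sums}
\sum_i\eps_i\le2\gamma n,\qquad\sum_i\EE g_i\ge(\tfrac14-2\gamma)n .
\end{align}

Fix $i$. The time $t_i$ lies in $[\frac16,\frac13]$ with probability $\frac13$. So for some $t$ in this interval, the conditional expectation of $(g_i-\theta_i)^2$ given $t_i=t$ is at most $3\eps_i$. Given $t_i=t$, each $j\neq i$ independently lies in $A_i$ with probability $t$, in $A_i'$ with probability $t'=\frac12-t$, and otherwise in neither. Let $\xi_j,\xi_j',\zeta_j$ be the indicators of $j\in A_i$, $j\in A_i'$ and $j\in A_i\cup A_i'$, normalized to mean zero and variance one. With $x=t/(1-t)$ and $y=t'/(1-t')$,
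\begin{align}
\EE\xi_j\zeta_j=\sqrt x,\qquad\EE\xi_j'\zeta_j=\sqrt y,\qquad\EE\xi_j\xi_j'=-\sqrt{xy}.
\end{align}
Here $x,y\le\frac12$ and $x+y\le\frac7{10}$. Expand in multilinear monomials:
\[
f_i(A_i)=\sum_Ta_T\xi^T,\qquad f_i(A_i')=\sum_Ta_T'\xi'^T,\qquad\theta_i(A_i\cup A_i')=\sum_Tb_T\zeta^T .
\]
The $b_T$ are the Fourier coefficients of $\theta_i$ for the uniform measure. Monomials with different index sets are orthogonal. For $|T|\ge2$,
\begin{align}
\EE(a_T\xi^T+a_T'\xi'^T-b_T\zeta^T)^2
&\ge a_T^2+a_T'^2+b_T^2-2xy|a_Ta_T'|-2x|a_Tb_T|-2y|a_T'b_T|\notag\\
&\ge(1-x-y)b_T^2\ge\tfrac3{10}b_T^2 .
\end{align}
So $\sum_{|T|\ge2}b_T^2\le10\eps_i$. By Lemma~\ref{lem:FKN}, there is a function $\theta_i^*(A)$ among $0$, $1$, $\mathbf 1[j\in A]$, $\mathbf 1[j\notin A]$ such that
\begin{align}\label{eq:delta}
\delta_i:=\EE|g_i-\theta_i^*(A_i\cup A_i')|\le K_1\eps_i,\qquad K_1:=1+10K_0 .
\end{align}

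\paragraph{Step 5) Many disjoint blocks.}
Put $\delta=\eta/54$. Call $i$ \emph{good} if $\theta_i^*\ne0$ and $\delta_i\le\delta$, and let $m$ be the number of good parties. Every other party has $\EE g_i\le\delta_i/\delta$. By~\eqref{eq:sums} and~\eqref{eq:delta},
\begin{align}\label{eq:count}
(\tfrac14-2\gamma)n\le m+2K_1\gamma n/\delta .
\end{align}
We assign to each good $i$ a set $B_i\ni i$ of size at most two such that
\begin{align}\label{eq:goodblock}
\EE\,\ell(V_{B_i}(A))\ge(1-18\delta)|B_i|\qquad\text{for }A\sim\mu_{1/6}\text{ on }[n]\setminus B_i .
\end{align}
There are three cases.

If $\theta_i^*=\mathbf 1[j\notin A]$, monotonicity gives $\EE[g_i\mid j\in L]\ge\EE[g_i\mid j\notin L]$, and so $\delta_i\ge\frac12$. This does not occur for a good party.

If $\theta_i^*=1$, take $B_i=\{i\}$ and $a(t)=\EE_{\mu_t}f_i$. Then
\begin{align}
\delta_i=2\int_0^{1/2}(1-2a(t))\,dt\ge\tfrac13\big(1-2a(\tfrac16)\big),
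\end{align}
which implies~\eqref{eq:goodblock}.

If $\theta_i^*=\mathbf 1[j\in A]$, call $j$ the \emph{partner} of $i$ and take $B_i=\{i,j\}$. For $A\sim\mu_t$ on $[n]\setminus B_i$, put $a(t)=\EE f_i(A)$ and $b(t)=\EE f_i(A\cup\{j\})$. Distinguish the cases $j\notin L$, $j\in A_i$ and $j\in A_i'$. With $t'=\frac12-t$, this gives
\begin{align}
\delta_i&=2\int_0^{1/2}\Big[\frac{a(t)+a(t')}2+t\big(1-b(t)-a(t')\big)+t'\big(1-a(t)-b(t')\big)\Big]dt\notag\\
&=4\int_0^{1/2}t\,\big(1-b(t)+a(t)\big)\,dt .\label{eq:dict}
\end{align}
Restricting the last integral to $[0,\frac16]$ shows that $b(\frac16)\ge1-18\delta$. The space $V_{B_i}(A)$ projects onto $V_{\{i\}}(A\cup\{j\})$, so~\eqref{eq:goodblock} follows.

Next we show that each $j$ is the partner of at most one good party. Restricting~\eqref{eq:dict} to $[\frac16,\frac12]$ and using $b\ge a$ gives
\begin{align}\label{eq:infl}
\int_0^{1/2}(b(t)-a(t))\,dt\ge\tfrac13-\tfrac32\delta>\tfrac14 .
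\end{align}
On the other hand, $f_i(A\cup\{j\})-f_i(A)=f_j(A\cup\{i\})-f_j(A)\ge0$. The sum over all $i\ne j$ of the $\mu_t$-expectations of these differences is $\frac{d}{dt}\EE_{\mu_t}f_j$, whose integral over $[0,\frac12]$ is at most $\frac12$. So~\eqref{eq:infl} can hold for at most one $i$.

Every party thus lies in $B_i$ for at most two good $i$, and each $B_i$ meets at most two of the others. A greedy choice gives a family $\cB$ of at least $m/3$ disjoint sets satisfying~\eqref{eq:goodblock}.

\paragraph{Step 6) Ordering the blocks.}
Complete $\cB$ to a partition of $[n]$ by adding singletons. Give the blocks independent uniform colours from $\{1,2,3\}$, and order them by increasing colour, breaking ties in a fixed way.

Fix $B\in\cB$. Let $E_s$ be the union of the other blocks of colour $s$, and put $U_s=V_B(E_s)$. A $\mu_{1/6}$-random set meets a given block with probability at most $\frac13$, independently for different blocks. So $E_s$ stochastically dominates $\mu_{1/6}$ on $[n]\setminus B$, and $\EE\,\ell(U_s)\ge(1-18\delta)|B|$. By~\eqref{eq:V}, $U_1+U_3\subseteq U_2^\perp$. Hence
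\begin{align}
\EE\,\ell(U_1\cap U_3)\ge\EE\big[\ell(U_1)+\ell(U_2)+\ell(U_3)\big]-2|B|\ge(1-54\delta)|B| .
\end{align}
The spaces $U_s$ are independent of the colour of $B$. Suppose that this colour is $2$, and let $R$ be the union of the blocks after $B$. Then $U_3\subseteq V_B(R)$ and $U_1\perp V_B(R)$, so $U_1\cap U_3\subseteq N_B$.

Apply~\eqref{eq:B1} to the blocks of $\cB$ with colour $2$, and take expectations:
\begin{align}
\gamma n\ge\frac13\sum_{B\in\cB}(\eta-27\delta)|B|\ge\frac{\eta m}{18}.
\end{align}
With~\eqref{eq:count}, this gives $\frac14\le2\gamma+(18+108K_1)\gamma/\eta\le(19+108K_1)\gamma/\eta$. Theorem~\ref{thm:inverse} follows with $\kappa=1/(76+432K_1)$.\qed

\section{Exponents of three families of states}\label{sec:examples}

In this section $p$ is fixed. We show that the exponents of independent random projections nearly add up, that a complex conjugate can be appended to any of them at almost no cost, and that there are states whose exponent is governed by the opposite end of the range of $\alpha$.

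\subsection{Independent random projections}

\begin{prop}\label{prop:random}
Let $w_1,\dots,w_m>0$ and $\eps>0$. For all large $k$ there are projections $P_a$ of rank $\lceil2^{-w_a}d\rceil$ in dimension $d=p^k$ with the following property. Put $\tau_a=P_a/\tr P_a$. For every $E\subseteq[m]$ and every choice of $\tau_a'\in\{\tau_a,\bar\tau_a\}$,
\begin{align}
\sum_{a\in E}w_a-\eps\le C^\infty\Big(\bigotimes_{a\in E}\tau_a'\Big)\le D^\infty\Big(\bigotimes_{a\in E}\tau_a'\Big)\le\sum_{a\in E}w_a .
\end{align}
\end{prop}

\begin{proof}
The upper bound follows by comparing with the maximally mixed state. For the lower bound, obtain the $P_a$ by conjugating fixed projections with independent Haar unitaries. The joint law is unchanged if some $P_a$ are replaced by $\bar P_a$. So it suffices to treat $\tau_a'=\tau_a$ with probability tending to one. Implied constants below may depend on $p$, $m$ and the $w_a$.

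Let $\lambda_a=\tr P_a/d$ and $X_a=P_a-\lambda_aI$. Then $\|X_a\|_\infty\le1$ and $\|X_a\|_2^2=\lambda_a(1-\lambda_a)d$. Also, $X_a$ is a $2$-Lipschitz function of its unitary. With $\mathsf F$ the swap operator, unitary invariance gives
\begin{align}\label{eq:moments}
\EE X_a=0,\qquad\EE[X_a\ox X_a]=\frac{\lambda_a(1-\lambda_a)}{d^2-1}(d\,\mathsf F-I).
\end{align}
We apply Theorem~\ref{thm:inverse} to the vectors $\phi_a=\kket{X_a}/\|X_a\|_2$. They have dimension $d^2$, and we split their qudits into row and column qudits.

For (A1), we have $\bbra{X_a}W_x\ox W_y\kket{X_a}=\tr[X_aW_xX_aW_y^{\mathsf T}]$. This function is $4\sqrt d$-Lipschitz. By~\eqref{eq:moments} its mean is
\[
\frac{\lambda_a(1-\lambda_a)}{d^2-1}\big(d\,\tr W_x\tr W_y-\tr[W_xW_y^{\mathsf T}]\big),
\]
which has modulus at most $1$ if $(x,y)\ne0$. By Lemma~\ref{lem:conc}, a deviation of $k$ has probability $e^{-\Omega(k^2)}$. A union bound over the $d^4$ labels gives (A1) with $K=O(k)$.

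For (A2), let $S,S'$ be pure stabilizer states of $2k$ qudits. The function $\bra SX_a\ox X_b\ket{S'}$ is $4$-Lipschitz and has mean $O(1/d)$, whether or not $a=b$. A deviation of $k^2/\sqrt d$ has probability $e^{-\Omega(k^4)}$, and there are $e^{O(k^2)}$ pairs $S,S'$. So, with probability tending to one,
\begin{align}
\Osp(\phi_a\ox\phi_b)=O(k^4d^{-3})\le(d^2)^{-5/4}\qquad\text{for all }a,b .
\end{align}
This is (A2) with $\eta=\frac18$.

On these events, Theorem~\ref{thm:inverse} applies to every finite sequence $\phi_{a_1},\dots,\phi_{a_N}$. For every pure stabilizer state $S$ the state $S\ox\bar S$ is split, so
\begin{align}
\Big|\bra S\bigotimes_{j=1}^NX_{a_j}\ket S\Big|^2\le d^N\big(2Kd^{-1-\kappa/4}\big)^N=\beta_k^{2N},\qquad\beta_k:=\sqrt{2K}\,d^{-\kappa/8}\to0 .
\end{align}
By convexity the same bound holds for expectations in any state of $\STAB$. Expand $P_a=\lambda_aI+X_a$ and use closure of $\STAB$ under partial traces. For every $n$,
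\begin{align}
h\Big(\bigotimes_{a\in E}P_a^{\ox n}\Big)\le\prod_{a\in E}(\lambda_a+\beta_k)^n .
\end{align}
Taking $\alpha=0$ gives $C^\infty(\bigotimes_{a\in E}\tau_a)\ge-\sum_{a\in E}\log(\lambda_a+\beta_k)$. The right side tends to $\sum_{a\in E}w_a$ as $k\to\infty$.
\end{proof}

\subsection{A projection and its complex conjugate}

\begin{prop}\label{prop:conj}
Let $P$ be a projection of rank $R=\lambda d\ge1$ on a system of dimension $d$, and let $\tau=P/R$ and $\rho=\tau\ox\bar\tau$. There are $\sigma_n\in\STAB$ such that
\begin{align}\label{eq:Qconj}
Q_\alpha(\rho^{\ox n}\|\sigma_n)\ge\lambda^{n(1-\alpha)}/\poly(n)\qquad\text{for all }\alpha\in[0,1],
\end{align}
where the polynomial depends only on $d$. Moreover $D^\infty(\rho)\le\log(1/\lambda)$.
\end{prop}

The second part of the proof amplifies an inverse polynomial fidelity. Amplification statements of this kind belong to the work on the generalized Stein's lemma~\cite{BP10,HY25,Lam25,GJL26}, and we claim no novelty for this step. We include a short argument based on the Chebyshev approximation of the AND function~\cite{NS94}.

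\begin{proof}
Let $\sigma_n$ be the state obtained from $n$ copies of $\kket I/\sqrt d$ by applying a uniformly random permutation to their first halves. It lies in $\STAB$. By Schur--Weyl duality, $(\mathbb C^d)^{\ox n}=\bigoplus_y\mathcal U_y\ox\mathcal V_y$, where the $\mathcal V_y$ are inequivalent irreducible representations of the symmetric group. Write $u_y=\dim\mathcal U_y$ and $v_y=\dim\mathcal V_y$. Both $u_y$ and the number of labels $y$ are at most $\poly(n)$. Use the conjugate decomposition on the second halves. Schur's lemma gives
\begin{align}
\sigma_n=\sum_y\frac{u_y}{v_yd^n}E_y,\qquad E_y=\Phi_y\ox I_{\mathcal V_y\ox\bar{\mathcal V}_y},
\end{align}
where $\Phi_y$ is the maximally entangled state on $\mathcal U_y\ox\bar{\mathcal U}_y$.

We have $P^{\ox n}=\bigoplus_yP_y\ox I$ for projections $P_y$, of ranks $r_y\le u_y$, and $\sum_yr_yv_y=R^n$. Choose $y$ with the largest term. Then $r_y\ge1$ and $R^n/\poly(n)\le v_y\le R^n$, so
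\begin{align}\label{eq:PE}
\tr[(P\ox\bar P)^{\ox n}E_y]=v_y^2r_y/u_y\ge R^{2n}/\poly(n).
\end{align}
Since $\sigma_n^{1-\alpha}\ge(Rd)^{-n(1-\alpha)}E_y$ and $(\rho^{\ox n})^\alpha=R^{-2n\alpha}(P\ox\bar P)^{\ox n}$, this proves~\eqref{eq:Qconj}.

The state $\xi_n=E_y/v_y^2$ satisfies $\xi_n\le\poly(n)\lambda^{-n}\sigma_n$. By~\eqref{eq:PE}, its root fidelity with $\rho^{\ox n}$ is at least $\tr[\sqrt{\rho^{\ox n}}\sqrt{\xi_n}]\ge1/\poly(n)$. Let $\vartheta=\kket{\sqrt\rho}$. Uhlmann's theorem gives a purification $\zeta$ of $\xi_n$ with $\langle\vartheta^{\ox n}|\zeta\rangle\ge1/\poly(n)$.

For $A\subseteq[n]$, let $\vartheta_A$ project each copy in $A$ onto $\vartheta$, and put $H=\frac1{n-1}\sum_i\vartheta_{\{i\}}$. This operator has eigenvalue $\frac n{n-1}$ on $\vartheta^{\ox n}$, and spectrum in $[0,1]$ on the orthogonal complement. Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q=\lceil n^{2/3}\rceil$. It is bounded by $1$ on $[0,1]$, while $\mathsf T_q(\frac n{n-1})\ge\frac12(1+n^{-1/2})^q$ grows faster than every polynomial. So $\zeta'=\mathsf T_q(H)\zeta$ has norm at least $1$ for large $n$, and $\|\zeta'/\|\zeta'\|-\vartheta^{\ox n}\|\to0$.

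The absolute values of the coefficients of $\mathsf T_q$ sum to at most $3^q$. Hence $\mathsf T_q(H)=\sum_{|A|\le q}b_A\vartheta_A$ with $\sum_A|b_A|\le6^q$. By the Cauchy--Schwarz inequality,
\begin{align}
\ket{\zeta'}\bra{\zeta'}\le6^q\sum_A|b_A|\,\vartheta_A\ket\zeta\bra\zeta\vartheta_A\le6^q\sum_A|b_A|\,\vartheta^{\ox A}\ox\tr_A\ket\zeta\bra\zeta .
\end{align}
Trace out the purifying systems, and use $\rho\le d^2(I/d^2)$ on the copies in $A$. The normalized marginal $\rho_n'$ of $\zeta'$ then satisfies
\begin{align}
\rho_n'\le(36d^2)^q\,\poly(n)\,\lambda^{-n}\sigma_n'\qquad\text{for some }\sigma_n'\in\STAB .
\end{align}
So $D(\rho_n'\|\sigma_n')\le n\log(1/\lambda)+o(n)$. Since $\|\rho_n'-\rho^{\ox n}\|_1\to0$, Lemma~\ref{lem:cont} completes the proof.
\end{proof}

\subsection{Depolarized pure states}

\begin{prop}\label{prop:noisy}
For $b\ge0$ and $\eps>0$ there is a state $\omega$, of some dimension $d=p^k$, such that $b-\eps\le C^\infty(\omega)\le b$ and $Q_\alpha(\omega\|I/d)\ge2^{-\alpha b}$ for all $\alpha\in[0,1]$.
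\end{prop}

\begin{proof}
Take $\omega=(1-2^{-b})\psi+2^{-b}I/d$ with $\psi$ pure. The inequality $\omega\ge2^{-b}I/d$ gives the bound on $Q_\alpha$, and hence $C^\infty(\omega)\le b$.

Measure $\{\psi,I-\psi\}$ on each of $n$ copies, and decide for $\omega$ if the first outcome occurs at least $\beta n$ times. Under $\omega$ the second outcome has probability at most $2^{-b}$. By the exponential Markov inequality, the error under $\omega^{\ox n}$ is at most $z^{-\beta n}(2^{-b}+z)^n$ for every $z\in(0,1)$. By Corollary~\ref{cor:sqrt} and a union bound, the error under $\STAB$ is at most $2^nO(\psi)^{\beta n/2}$. The same corollary shows that $O(\psi)$ can be made arbitrarily small by taking a tensor power of a nonstabilizer pure state. Choose first $z$, then $\beta$, and then $\psi$, so that both errors are at most $2^{-n(b-\eps)}$. Lemma~\ref{lem:tests} gives the claim.
\end{proof}

\section{Error exponents for multiple independent sources}\label{sec:main}

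For $c_1,\dots,c_r\ge0$ define
\begin{align}
\Psi_C(c_1,\dots,c_r)&:=\max\Big\{\max_ic_i,\ \min_{Y\subseteq[r]}\max\big\{\tfrac12c(Y),\,c(Y^c)\big\}\Big\},\\
\Psi_D(c_1,\dots,c_r)&:=\max\Big\{\max_ic_i,\ \tfrac12c([r])\Big\}.
\end{align}

\begin{theorem}[Exponents of independent sources]\label{thm:main}
Fix a prime $p$ and an integer $r\ge1$. Let $(\mathsf E,\Psi)$ be either $(C^\infty,\Psi_C)$ or $(D^\infty,\Psi_D)$.
\begin{itemize}
\item (Bounds:) For any states $\rho_1,\dots,\rho_r$ of finitely many qudits, with $c_i=\mathsf E(\rho_i)$,
\begin{align}
\Psi(c_1,\dots,c_r)\le\mathsf E(\rho_1\ox\cdots\ox\rho_r)\le\sum_ic_i .
\end{align}
\item (Tightness:) Let $c_1,\dots,c_r\ge0$ and $\Psi(c_1,\dots,c_r)\le c\le\sum_ic_i$. For every $\eps>0$ there are states $\rho_i$, on sufficiently many qudits, with
\begin{align}
c_i-\eps\le\mathsf E(\rho_i)\le c_i\quad\text{for all }i,\qquad c-\eps\le\mathsf E(\rho_1\ox\cdots\ox\rho_r)\le c .
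\end{align}
\end{itemize}
Consequently,
\begin{align}\label{eq:third}
C^\infty\Big(\bigotimes_i\rho_i\Big)\ge\frac13\sum_iC^\infty(\rho_i),\qquad D^\infty\Big(\bigotimes_i\rho_i\Big)\ge\frac12\sum_iD^\infty(\rho_i).
\end{align}
The first constant is optimal for every $r\ge3$, and the second for every $r\ge2$.
\end{theorem}

\begin{remark}[Equal exponents]
For $r\ge2$ sources of exponent $1$, we have $\Psi_C=\frac12\lceil2r/3\rceil$ and $\Psi_D=r/2$. So three sources together can have essentially the same Chernoff exponent as each of them alone.
\end{remark}

\subsection{Proof of the bounds}

The upper bound is subadditivity, and the lower bound $\max_ic_i$ follows by discarding systems.

For $C^\infty$, take the optimal symmetric tests $T_{i,n}$ of Lemma~\ref{lem:tests}, and apply them to the $r$ sources separately. Let $Y$ be the set of indices $i$ for which the test decides for $\rho_i$. Under the product state, a given set $Y$ has probability at most $2^{-nc(Y^c)+o(n)}$. Under any state of $\STAB$, Corollary~\ref{cor:sqrt} bounds its probability by
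\begin{align}
h\Big(\bigotimes_{i\in Y}T_{i,n}\Big)\le2^{-nc(Y)/2+o(n)} .
\end{align}
Decide for the product state exactly when $\frac12c(Y)\ge c(Y^c)$. Each of the $2^r$ sets $Y$ then contributes at most $2^{-n\max\{c(Y)/2,\,c(Y^c)\}+o(n)}$ to either error. Lemma~\ref{lem:tests} gives the bound $\Psi_C$.

For $D^\infty$, take the asymmetric tests of Lemma~\ref{lem:tests}, and put $T_n=\bigotimes_iT_{i,n}$ and $\rho=\bigotimes_i\rho_i$. Then $\tr[\rho^{\ox n}T_n]\to1$, and $h(T_n)\le2^{-nc([r])/2+o(n)}$ by Corollary~\ref{cor:sqrt}. By data processing, every $\sigma\in\STAB$ satisfies
\begin{align}
D(\rho^{\ox n}\|\sigma)\ge-\tr[\rho^{\ox n}T_n]\log h(T_n)-1 .
\end{align}
This gives the bound $\Psi_D$. Finally, $2\cdot\frac12c(Y)+c(Y^c)=c([r])$ implies $\Psi_C\ge\frac13c([r])$, which proves~\eqref{eq:third}.

\subsection{Proof of tightness}

If $c=0$, then all $c_i$ vanish and stabilizer states suffice. Assume $c>0$.

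\paragraph{Step 1) Dividing the sources.}
There is a set $Y\subseteq[r]$ with
\begin{align}\label{eq:Y}
c\le c(Y)\le2c,\qquad c(Y^c)\le c .
\end{align}
Indeed, if $c\ge\frac12c([r])$, take $Y=[r]$. This covers the case of $D^\infty$. Otherwise take a minimizer in the definition of $\Psi_C$. Then $c(Y)\le2c$ and $c(Y^c)\le c$, and $c(Y)\ge c([r])-c>c$.

\paragraph{Step 2) Constructing the states.}
We use the wrap-around rule from scheduling~\cite{McN59}. Lay half-open intervals of lengths $c_i$, $i\in Y$, one after another around a circle of circumference $c$. No interval overlaps itself, because $c_i\le c$. By~\eqref{eq:Y}, every point is covered once or twice. The endpoints cut the circle into arcs of positive lengths $w_1,\dots,w_m$, with sum $c$. Each arc belongs to one source or to two different sources.

Take states $\tau_1,\dots,\tau_m$ from Proposition~\ref{prop:random}. Give $\tau_a$ to the first owner of arc $a$, and give $\bar\tau_a$ to its second owner if there is one. For $i\in Y$, let $\rho_i$ be the tensor product of the states given to $i$, or a maximally mixed state if there are none. For $i\notin Y$, let $\rho_i$ be the state from Proposition~\ref{prop:noisy} with $b=c_i$. The two propositions give $c_i-\eps\le\mathsf E(\rho_i)\le c_i$ for all $i$.

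\paragraph{Step 3) The joint exponent.}
Put $\rho=\bigotimes_i\rho_i$. It has $\bigotimes_a\tau_a$ as a marginal, so $\mathsf E(\rho)\ge c-\eps$.

In the case of $D^\infty$ we have $Y=[r]$. By Proposition~\ref{prop:conj}, arc $a$ contributes at most $w_a$, whether it carries $\tau_a$ or $\tau_a\ox\bar\tau_a$. Subadditivity gives $D^\infty(\rho)\le c$.

In the case of $C^\infty$, define $\sigma_n\in\STAB$ by using the state of Proposition~\ref{prop:conj} on each conjugate pair, and the maximally mixed state on all other factors. An unpaired $\tau_a$ has $Q_\alpha(\tau_a\|I/d)\ge2^{-(1-\alpha)w_a}$. Since $Q_\alpha$ is multiplicative,
\begin{align}
-\log Q_\alpha(\rho^{\ox n}\|\sigma_n)\le n\big[(1-\alpha)c+\alpha\,c(Y^c)\big]+O(\log n)\le nc+O(\log n),
\end{align}
uniformly in $\alpha$. So $C^\infty(\rho)\le c$.

Optimality of the constants in~\eqref{eq:third} follows from $\Psi_C(1,1,1,0,\dots,0)=1$ and $\Psi_D(1,1,0,\dots,0)=1$. This completes the proof of Theorem~\ref{thm:main}.\qed

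\section{Regularized maximum overlap with stabilizer states}\label{sec:pure}

For a pure state the choice $\alpha=0$ is always optimal, so any loss for pure sources comes from correlations in the stabilizer hypothesis. By~\eqref{eq:pure}, the next theorem shows that the maximum overlap remains nonmultiplicative after regularization.

\begin{theorem}[Pure states]\label{thm:pure}
Let $\kappa'=\kappa/5$. The inequalities
\begin{align}
C^\infty(\psi)=C^\infty(\bar\psi)\ge(\tfrac12+\kappa')\log d,\qquad C^\infty(\psi\ox\bar\psi)\le D^\infty(\psi\ox\bar\psi)\le\log d
\end{align}
hold in each of the following cases.
\begin{itemize}
\item (Random states:) The prime $p$ is fixed, $d=p^k$, and $\psi$ is Haar random. The inequalities hold with probability tending to one as $k\to\infty$.
\item (Explicit states:) $d=p$ is a sufficiently large prime with $p\equiv3\pmod4$, and
$\ket\psi=p^{-1/2}\sum_{x\in\FF_p}e^{2\pi ix^4/p}\ket x$.
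\end{itemize}
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:conj} with $R=1$. For the lower bound we verify (A1) with $K=d^{o(1)}$, and (A2) with $\eta=\frac14$, for the trivial split. Theorem~\ref{thm:inverse} and~\eqref{eq:pure} then give $C^\infty(\psi)\ge(\frac12+\frac\kappa4)\log d-\log(2K)$, which suffices for large $d$.

For a random state and $x\ne0$, the function $\bra\psi W_x\ket\psi$ has mean zero and is $2$-Lipschitz. Lemma~\ref{lem:conc} and a union bound give (A1) with $K=k$. Write $\psi=g/\|g\|$ for a standard complex Gaussian vector $g$. For a pure stabilizer state $S$, we have $\langle S|g\ox g\rangle=g^{\mathsf T}Mg$ with $M$ symmetric and $\|M\|_2\le1$. By the Takagi factorization, this has the law of $Z=\sum_js_jg_j^2$, where $s_j\ge0$ and $\sum_js_j^2\le1$. The law of $Z$ is invariant under phases, and
\begin{align}
\EE\,e^{\frac12\operatorname{Re}Z}=\prod_j(1-s_j^2/4)^{-1/2}\le2 .
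\end{align}
So $\Pr\{|Z|>k^3\}=e^{-\Omega(k^3)}$. There are $e^{O(k^2)}$ states $S$, and $\|g\|^2\ge d/2$ with probability tending to one. Hence $O(\psi\ox\psi)\le4k^6d^{-2}\le d^{-3/2}$ with probability tending to one.

For the explicit state we use the Weil--Deligne bound~\cite[Th\'eor\`eme 8.4]{Del74}. It states that if $f\in\FF_p[x_1,\dots,x_m]$ has degree $e$ prime to $p$ and a nonsingular leading form, then $|\sum_x\exp(2\pi if(x)/p)|\le(e-1)^mp^{m/2}$. A nontrivial Pauli expectation of $\psi$ is either zero or $p^{-1}$ times a cubic exponential sum. So (A1) holds with $K=2$.

Up to a global phase, a stabilizer state of two qudits is a uniform superposition over an affine subspace of $\FF_p^2$, with phases $\exp(2\pi iq(x,y)/p)$ for a polynomial $q$ of degree at most two~\cite{HDD05}. If the subspace is a point, the inner product with $\psi\ox\psi$ has modulus $1/p$. On a line with direction $(a,b)$, the total phase is a quartic with leading coefficient $a^4+b^4$. This is nonzero because $-1$ is not a square modulo $p$, so the modulus is at most $3/p$. On the whole plane the leading form $x^4+y^4$ is nonsingular, and the modulus is at most $9/p$. Thus $O(\psi\ox\psi)\le81p^{-2}\le p^{-3/2}$ for large $p$.
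\end{proof}

\begin{remark}[Real states]
If $\psi=\bar\psi$, then $C^\infty(\psi)=\frac12C^\infty(\psi\ox\bar\psi)\le\frac12\log d$. In large dimension, a typical complex pure state therefore has a larger Chernoff exponent than every real pure state.
\end{remark}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} gives all dimension-independent closed constraints between the exponents of $r$ magic sources and the exponent of their product. The lower bound is reached by testing the sources separately and taking a weighted vote with threshold two thirds. If only the individual exponents are known, no joint measurement can guarantee more. For free sets with a submultiplicative support function $h$, the same argument with a weighted majority vote guarantees one half of the sum. The drop to one third is thus caused by stabilizer states that are entangled across different sources.

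Nonadditivity also bears on state conversion. Under asymptotically resource nongenerating operations, the conversion rate between two resourceful states is the ratio of their regularized relative entropies~\cite{HY25}. For the states of Proposition~\ref{prop:random}, the conversion $\bar\tau\to\tau$ therefore has rate $1$, whereas $\tau\ox\bar\tau\to\tau\ox\tau$ has rate close to $\frac12$. So optimal conversions in that theory cannot always be carried out on one part of a larger system.

Several questions remain. Our constant $\kappa$ is small and our examples are large, and we do not know the smallest systems on which $D^\infty$ fails to be additive. For a Haar random pure state, we have only placed $C^\infty(\psi)/\log d$ between $\frac12+\kappa'$ and $1$. If it tends to $1$, the loss of a factor of two would occur already for pure states. Finally, the proof of the inverse theorem uses the flatness assumption (A1) throughout, and it would be useful to have a version that replaces $d^{-1/2}$ by $\max_\Pi\bra\psi\Pi\ket\psi/\sqrt{\tr\Pi}$ and holds for every state.

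\end{document}
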